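\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title[Counting communities in unbalanced sparse networks]{Counting communities in unbalanced sparse networks: the Bethe Hessian below the Kesten--Stigum threshold}
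\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number of negative eigenvalues of the Bethe Hessian $H(r)$ is a standard estimate of the number of communities in a network. When expected degrees are unequal, the usual parameter $r$, the square root of the average degree, lies strictly inside the bulk of the non-backtracking spectrum, where the existing theory for bounded degrees does not apply. We find the limit of this estimator, with no threshold or other modification, in every such sparse model with a bounded positive kernel. The sharp condition for consistency involves the escape probability of a biased random walk on a random tree. We prove that the estimator asymptotically never exceeds the rank of the model, and that it can be consistent arbitrarily far below the Kesten--Stigum threshold, where the non-backtracking estimator fails. We also give an explicit criterion under which the bulk radius is a suboptimal choice of $r$.
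\end{abstract}

\maketitle

\section{Introduction}

Most community detection algorithms must be told the number of communities $K$. Following \cite{KMM,SKZ}, Le and Levina \cite{LL} studied two fast ways to estimate it. One counts the outlying eigenvalues of the non-backtracking matrix. The other counts the negative eigenvalues of the Bethe Hessian $H(r)$, for instance with $r$ equal to the square root of the average degree. They proved consistency when all nodes have the same expected degree. Their simulations also covered unbalanced networks, whose communities differ in size or density. There they found that the Bethe Hessian outperforms the non-backtracking matrix, that the choice of $r$ matters, and that the estimates tend to be too small. They suggested using the estimates as lower bounds on $K$.

The case of a common expected degree $d$ is now well understood. For fixed $d\ge2$, Stephan and Zhu \cite{SZ} proved that the eigenvalues of $H(\sqrt d)$ below $-\eps$ count the signal eigenvalues above the Kesten--Stigum threshold; see also \cite{MRW}. Dong and McKenzie extended this to all $d>1$ \cite{DM1} and described the eigenvalues and eigenvectors \cite{DM2}. For diverging degrees, sufficient conditions for consistency were given in \cite{HXCB}. For degree-corrected models whose communities have equal mean degrees, Dall'Amico, Couillet and Tremblay \cite{DCT} gave a heuristic description of $H(r)$ for all $r$.

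The theorems for bounded degree control the number of negative eigenvalues of $H(r)$ by the number of real non-backtracking eigenvalues larger than $r$. This is useful only outside the bulk of the non-backtracking spectrum. As soon as expected degrees are unequal, the square root of the average degree lies strictly inside that bulk. To our knowledge, it had not been shown that the estimator even stays bounded in such a model.

We determine the negative spectrum of $H(r)$ for every $|r|>1$, with no balance assumption. The count is governed by an explicit compact operator $\cM_r$ (Theorem~\ref{thm:main}). Off the boundary of the bulk there are no spurious eigenvalues just below zero, so the result applies to the estimator exactly as it is computed in practice. Although $\cM_r$ has infinite rank, the limiting count never exceeds the rank of the model (Theorem~\ref{thm:rank}), which justifies its use as a lower bound. Inside the bulk, the Bethe Hessian in effect gives less weight to the dense parts of the network. As a result it can count communities that produce no non-backtracking outlier (Theorem~\ref{thm:beyond} and Section~\ref{sec:example}). The two spectral methods therefore have different thresholds in unbalanced networks.

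The main difficulty is the upper bound on the count. We write the squared norm of a low eigenvector as a sum over edges of products of two opposite messages. We then show that the messages barely change when their edge is deleted, which allows us to replace edges by independent pairs of nodes. No non-backtracking eigenvalue bound is used.

Several ingredients come from earlier work. Local resampling is central to \cite{BHY,HY} on regular graphs. Non-backtracking operators weighted by Green's functions appear in \cite{An}, and transfer operators for the Green's function recursion go back to \cite{AAT}. Our construction of eigenvectors from this recursion is close to that of \cite{DM2}, who treat equal degrees and $r\ge\sqrt d$.

\section{Preliminaries}

\subsection{The model}
We use the inhomogeneous random graph of \cite{BJR}. Node labels $\xi_1,\dots,\xi_n$ are drawn independently from a standard probability space $(\cX,\pi)$. Given the labels, distinct nodes $v,w$ are joined independently with probability $\bar A_{vw}=\kappa(\xi_v,\xi_w)/n$. The resulting graph $G$ has adjacency matrix $A$, degrees $d_v$ and degree matrix $D$. We make one standing assumption.

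\begin{assumption}
The kernel $\kappa$ is symmetric, measurable and independent of $n$, and $0<\kappa_-\le\kappa\le\kappa_+<\infty$.
\end{assumption}

This covers block models with arbitrary community sizes and positive densities, with or without bounded degree corrections or mixed memberships.

Let $M$ be the integral operator with kernel $\kappa$ on $L^2(\pi)$. Denote its positive eigenvalues by $\mu_1>\mu_2\ge\cdots$ and the corresponding orthonormal eigenfunctions by $\phi_k$. Then $\mu_1=\|M\|$, and $\phi_1$ is bounded above and below by positive constants. For $s=\pm1$, let $K_s$ be the number of positive eigenvalues of $sM$, and put $K=K_{+1}$. In an assortative block model of full rank, $K$ is the number of communities. The limiting expected degree of a node with label $x$ is $d(x)=(M1)(x)$. We write
$$
d=\int d(x)\,\pi(dx),\qquad \tilde d=\frac1d\int d(x)^2\,\pi(dx),\qquad d_{\min}=\operatorname{ess\,inf}d(x).
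$$
An event holds with high probability if its probability tends to one.

\subsection{The non-backtracking and Bethe Hessian matrices}
The non-backtracking matrix $B$ is indexed by directed edges, with $B_{v\to w,\,y\to z}=1$ if $w=y$ and $z\ne v$, and zero otherwise. If $\mu_1>1$, its eigenvalues outside a disc of radius $\sqrt{\mu_1}+o(1)$, called the bulk, approximate the eigenvalues of $M$ outside that disc \cite{BLM,GLM,SM}. Thus $B$ detects $\mu_k$ under the Kesten--Stigum condition $\mu_k^2>\mu_1$. We use this fact only for comparison. The Bethe Hessian is
$$
H(r)=(r^2-1)I-rA+D.
$$
From now on $r>1$, and we consider $H(sr)$ with $s=\pm1$. The negative sign serves to count disassortative directions.

\subsection{The effective signal operator}\label{sec:operator}
The local limit of $G$ is a labelled Galton--Watson tree $T$. Its root label $\xi$ has law $\pi$, and the labels of the children of a node labelled $x$ form a Poisson process of intensity $\kappa(x,y)\pi(dy)$. We write $\nu$ for the law of $T$, $\E_x$ for expectation given $\xi=x$, and $T_c$ for the subtree at a child $c$ of the root. Let $\gamma$ be the decreasing limit of the iterates, started from $1$, of
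\begin{equation}\label{eq:gamma}
\gamma(T)=\frac{\Gamma(T)}{r^2+\Gamma(T)},\qquad \Gamma(T)=\sum_c\gamma(T_c).
\end{equation}
This is the escape probability of the random walk with bias $r^2$ towards the root \cite{Ly,LPP}. It vanishes almost surely if and only if $r^2\ge\mu_1$ (Lemma~\ref{lem:h}).

For $V>2$, let $F(V)$ be the infinite matrix
\begin{equation}\label{eq:F}
F(V)_{ij}=\binom{i+j}{i}V^{-i-j-1}=\int_0^\infty e^{-Vt}\,\frac{t^i}{i!}\frac{t^j}{j!}\,dt,\qquad i,j\ge0.
\end{equation}
As an operator on $\ell^2$, it is positive semidefinite, trace class and decreasing in $V$. On $L^2(\pi;\ell^2)$ put $\bM=M\otimes I$ and
\begin{equation}\label{eq:M}
(\bF f)(x)=\E_x\Big[F\Big(\frac{r^2+1+\Gamma}{r}\Big)\Big]f(x),\qquad \cM_r=\bF^{1/2}\bM\bF^{1/2}.
\end{equation}
The operator $\cM_r$ is self-adjoint and Hilbert--Schmidt. Let $\rho_k(sr)$ be the $k$th largest positive eigenvalue of $s\cM_r$, or zero if there is none, and set
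$$
N(sr)=\#\{k:\rho_k(sr)>1\},\qquad \bar N(sr)=\#\{k:\rho_k(sr)\ge1\}.
$$

\section{Spectral estimates of the number of communities}

Table~\ref{tb} lists the estimators we consider and their limits. The first three are from \cite{LL}, with
$$
r_a^2=\frac1n\sum_v d_v,\qquad r_m^2=\frac{\sum_v d_v^2}{\sum_v d_v}-1.
$$
The last one scans a compact interval $\mathcal R\subset(1,\infty)$. The idea of maximizing the count over $r$ appears in \cite{DCT}.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.4}
\centering
\begin{tabular}{|l|l|l|}\hline
Method & Estimate $\hat K$ & Limit\\ \hline
NB & $\#\{\text{real }\lambda(B)>(1+\eps)\lambda_{\max}(B)^{1/2}\}$ & $N(\mu_1^{1/2})$\\ \hline
BHa & $\#\{\lambda(H(r_a))<0\}$ & $N(d^{1/2})$\\ \hline
BHm & $\#\{\lambda(H(r_m))<0\}$ & $N(\tilde d^{1/2})$\\ \hline
BHs & $\max_{r\in\mathcal R}\#\{\lambda(H(r))<-\eps\}$ & $\max_{r\in\mathcal R}N(r)$\\ \hline
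\end{tabular}
\medskip
\caption{Estimators and their limits, for small fixed $\eps>0$. Corollary~\ref{cor} gives the precise statements for the last three.}\label{tb}
\end{table}

\section{Consistency}

\begin{theorem}[Negative spectrum of the Bethe Hessian]\label{thm:main}
Fix $r>1$ and $s=\pm1$. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $H(sr)$, and write $N=N(sr)$, $\bar N=\bar N(sr)$.
\begin{enumerate}[(i)]
\item The eigenvalues $\lambda_1,\dots,\lambda_N$ converge in probability to negative constants. For every $\eps>0$, $\lambda_{N+1}\ge-\eps$ with high probability.
\item If $r^2\ne\mu_1$, there is $c\in(0,1/4)$ such that $\lambda_{\bar N+1}\ge n^{-c}$ with high probability. In particular, unless $1$ is an eigenvalue of $s\cM_r$, the matrix $H(sr)$ has exactly $N$ negative eigenvalues with high probability.
\item There is $c'>0$ such that, with high probability, every unit eigenvector $x$ for one of $\lambda_1,\dots,\lambda_N$ satisfies $s\,x^T\bar Ax\ge c'$.
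\end{enumerate}
\end{theorem}

Part (iii) says that every counted eigenvector is correlated with the planted structure. The next theorem relates the count to the rank of $M$. Define the weights
$$
\omega(x)=\frac1r\,\E_x\frac{r^2-1}{r^2-1+\Gamma}.
$$

\begin{theorem}[No overestimation]\label{thm:rank}
Let $\rho^0_k(sr)$ be the $k$th largest positive eigenvalue of $s\,\omega^{1/2}M\omega^{1/2}$, or zero if there is none. Then for all $r>1$ and $k\ge1$,
$$
|\rho_k(sr)-\rho_k^0(sr)|\le1/r,\qquad\text{and hence}\qquad \bar N(sr)\le K_s.
$$
If $r^2\ge\mu_1$, then $N(r)=\#\{k:\mu_k>r\}$. If $r^2<\mu_1$, then $\rho_1(r)=r$.
\end{theorem}

Outside the bulk the weights are constant, and the count agrees with that of the non-backtracking matrix. Inside the bulk the weights are smaller for labels from which the walk escapes more easily.

\begin{corollary}[Sharp condition for consistency]\label{cor}
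\leavevmode
\begin{enumerate}[(i)]
\item Suppose that $d>1$ and that $d(x)$ is not almost everywhere constant. Then with high probability
$$
N(\sqrt d)\le\hat K_{\rm BHa}\le\bar N(\sqrt d)\le K.
$$
For finite $K$, BHa is therefore consistent if $\rho_K(\sqrt d)>1$, and it underestimates $K$ with high probability if $\rho_K(\sqrt d)<1$.
\item The same conclusions hold for BHm, with $\tilde d$ in place of $d$, if $1<\tilde d\ne\mu_1$.
\item For every sufficiently small $\eps>0$, $\hat K_{\rm BHs}=\max_{r\in\mathcal R}N(r)\le K$ with high probability.
\end{enumerate}
\end{corollary}

Thus scanning over $r$ cannot overfit in the limit, and BHs does at least as well as NB when $\sqrt{\mu_1}\in\mathcal R$. Our last theorem shows how a smaller $r$ can do better.

\begin{theorem}[Below the Kesten--Stigum threshold]\label{thm:beyond}
\leavevmode
\begin{enumerate}[(i)]
\item Let $\tilde\mu_k$ be the $k$th largest eigenvalue of the normalized kernel $\kappa(x,y)/\sqrt{d(x)d(y)}$. If
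\begin{equation}\label{eq:suff}
r\tilde\mu_k>1+(r^2-1)/d_{\min},
\end{equation}
then $N(r)\ge k$. In particular, if $\sqrt{d_{\min}-1}\in\mathcal R$ and $\tilde\mu_K>2\sqrt{d_{\min}-1}/d_{\min}$, then BHs is consistent, however large $\mu_1$ is.
\item Let $\mu_k>1$ be a simple eigenvalue, and put $\tau_k=\int\phi_1\phi_k^2\,d\pi\big/\int\phi_1^3\,d\pi$. For $r^2=(1-\delta)\mu_1$ and $\delta\downarrow0$,
$$
\rho_k(r)=\frac{\mu_k}{\sqrt{\mu_1}}\Big[1+\Big(\frac12-\tau_k\Big)\delta+O(\delta^2)\Big].
$$
\end{enumerate}
\end{theorem}

For $r^2\ge\mu_1$, the eigenvalue in (ii) equals $\mu_k/r$. So the bulk radius $\sqrt{\mu_1}$, the choice advocated in \cite{SKZ}, is a local maximum of $\rho_k$ if $\tau_k>1/2$ and is strictly suboptimal if $\tau_k<1/2$. Equal expected degrees give $\tau_k=1$. A small $\tau_k$ means that the $k$th community direction is carried by nodes of low eigenvector centrality.

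\section{An example}\label{sec:example}

Take two communities, one of them small and dense:
$$
\pi=(p,1-p),\qquad \kappa=\begin{pmatrix}2/p^2&10\\10&6\end{pmatrix}.
$$
For $p=0.01$ the expected degrees are $209.9$ and $6.04$, and direct calculation gives
$$
\mu_1\approx200.0,\quad \mu_2\approx5.93,\quad \tilde\mu_2\approx0.936,\quad d^{1/2}\approx2.84,\quad \tilde d^{1/2}\approx7.68.
$$
Since $\mu_2^2/\mu_1<0.18$, NB converges to $1$. So does BHm, because $\omega\le1/r$ and Theorem~\ref{thm:rank} give $\rho_2(\tilde d^{1/2})\le(\mu_2+1)/\tilde d^{1/2}<1$. At $r=\sqrt d$ the two sides of \eqref{eq:suff} are about $2.66$ and $2.17$, so BHa converges to the correct value $2$. This remains true for every sufficiently small $p$, while $\mu_2^2/\mu_1\to0$ as $p\to0$.

The example does not conflict with the conjectured computational barrier at the Kesten--Stigum threshold, which concerns equal degrees. Nor is BHa merely detecting the two degree levels. In the rank-one model with the same expected degrees it converges to $1$, by Corollary~\ref{cor}.

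\section{Discussion}

The results give an asymptotic explanation for the observations of \cite{LL} on unbalanced networks. The count errs only downwards, it depends on $r$, and it can succeed where the non-backtracking count fails. Since the best $r$ depends on the model and no $r$ overestimates, scanning is a natural default.

Our thresholds are those of the estimators and are not information-theoretic. At $r^2=\mu_1$ we count only the eigenvalues below $-\eps$; the simulations reported in \cite{DM1} suggest that this restriction is necessary there. We do not treat the borderline case $\rho_k=1$, unbounded kernels, or the eigenvalue ratio correction of \cite{LL}.

\appendix

\section{The limiting tree and the proof of Theorem~\ref{thm:rank}}\label{app:tree}

Put $u=1/r$. We work with the rescaled matrix
$$
\sH=H(sr)/r=(r-u)I+uD-sA.
$$
Constants may depend on $\kappa$, $\pi$ and $r$.

\subsection{The Green's function recursion}
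Let $T,T',T''$ be independent with law $\nu$. Primes on a function denote its values at $T'$ and $T''$. The tree $T\oplus T'$ is $T$ with $T'$ attached as an extra child of the root. The Mecke formula \cite[Chapter 4]{LP} states that
\begin{equation}\label{eq:mecke}
\E_x\sum_c\Psi(T\setminus T_c,T_c)=\E_x\,\kappa(x,\xi')\Psi(T,T'),
\end{equation}
and similarly for sums over several distinct children. A function of $T$ is \emph{local} if it depends on a fixed number of generations. We write $\deg$ for the degree of the root.

For a spectral parameter $E$, define $a_0=\beta_0=0$ and
\begin{equation}\label{eq:rec}
\frac1{a_{j+1}(T)}=r-E+\sum_c\big(u-a_j(T_c)\big),\qquad
\beta_{j+1}(T)=a_{j+1}(T)\Big(1+\sum_c(a_j\beta_j)(T_c)\Big).
\end{equation}
Then $\partial_Ea_j=a_j\beta_j$. For $E\le0$, induction shows that $0\le a_j\le u$ and that $a_j,\beta_j$ increase with $j$ and $E$. Denote their limits by $a,\beta$, and put $b=u-a$ and $V=u+1/a\ge r+u$. From \eqref{eq:rec},
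\begin{equation}\label{eq:plus}
a(T\oplus T')=\frac1{V-a'}\le a,\qquad \beta(T\oplus T')\le\beta+\beta',\qquad a\sum_cb(T_c)=rb+Ea.
\end{equation}
At $E=0$ we have $\gamma=rb$ and $V=(r^2+1+\Gamma)/r$. For general $E\le0$, let $\bF$ act by $\E_xF(V)$ and put $\cM(E)=\bF^{1/2}\bM\bF^{1/2}$, so that $\cM(0)=\cM_r$.

For $p=1,2$ and functions $h$ on $\cX\times[0,u]$, define
$$
(\cL_ph)(y,\alpha)=\E\Big[\frac{\kappa(\xi,y)}{(V-\alpha)^{p}}\,h\Big(\xi,\frac1{V-\alpha}\Big)\Big].
$$
We also regard $h$ as the function $h(\xi,a)$ of $T$. Call $E$ \emph{admissible} if $E<0$, or if $E=0$ and $r^2\neq\mu_1$.

\begin{lemma}\label{lem:h}
We have $\gamma=0$ almost surely if and only if $r^2\ge\mu_1$. For every $E\le0$ there is a function $h$, bounded above and below by positive constants, with $\cL_1h\le rh$. If $E$ is admissible, then also $\cL_2h\le\theta_0h$ for some $\theta_0<1$.
\end{lemma}

\begin{proof}
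If $\gamma\not\equiv0$, then \eqref{eq:gamma} gives $\E\phi_1(\xi)\gamma<u^2\mu_1\E\phi_1(\xi)\gamma$, so $r^2<\mu_1$. For the converse we use the usual energy argument \cite{Ly}. Let $r^2<\mu_1$, and let $\gamma_j=1-ra_j$ at $E=0$. For a node $y$, let $Z_y=\mu_1^{-j}\sum_z\phi_1(\xi_z)$, summed over its descendants in generation $j$ of $T$. Apply $1/\gamma_{i+1}=1+r^2/\sum_c\gamma_i(T_c)$ and the Cauchy--Schwarz inequality at each node. With root $o$ and the convention $0/0=0$, this gives
$$
Z_o^2/\gamma_j\le\sum_{|y|\le j}r^{2|y|}Z_y^2.
$$
As $\mu_1>1$, the branching martingale associated with $\phi_1$ is bounded in $L^2$. The expectation of the right side is thus at most $C\sum_k(r^2/\mu_1)^k<\infty$. Hence $\E\gamma_j\ge(\E Z_o)^2/\E(Z_o^2/\gamma_j)$ is bounded away from zero.

If $b\equiv0$, then $E=0$ and $r^2\ge\mu_1$. In this case $h=\phi_1$ works, because $\cL_p\phi_1\le u^p\mu_1\phi_1$. Otherwise take $h(y,\alpha)=\E[\kappa(\xi,y)b/(1-\alpha a)]$. By \eqref{eq:mecke} and \eqref{eq:plus},
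$$
\cL_1h(y,\alpha)=\E\frac{\kappa(\xi,y)\kappa(\xi,\xi')\,b'}{V-a'-\alpha}
=\E\frac{\kappa(\xi,y)\,a\sum_cb(T_c)}{1-\alpha a}\le rh(y,\alpha).
$$
Since $1/V\le1/(V-\alpha)\le u-b$, we get $\cL_2h\le u\cL_1h-c\E[b/V]\le\theta_0h$.
\end{proof}

For $k\le j$, let
$$
W_{k,j}(T)=\sum_{|y|=k}\ \prod_{z<y}a_{j-|z|}(T_z)^2,
$$
where the product is over the strict ancestors of $y$. Define $W_k\ge W_{k,j}$ in the same way using $a$. Unfolding \eqref{eq:rec} gives
\begin{equation}\label{eq:unfold}
a_j\beta_j=\sum_{|y|<j}\ \prod_{z\le y}a_{j-|z|}(T_z)^2\le\sum_{k<j}W_{k,j}.
\end{equation}

\begin{lemma}\label{lem:W}
Let $E_0$ be admissible. There is $\theta\in(\max\{u^2,1/2\},1)$ such that, at $E_0$, $\E W_k^p\le C_p\theta^{pk}$ for all integers $p\ge1$ and $k\ge0$. Moreover, for $E\le E_0$, the values of $(a_j,\beta_j)$ at $E'\le E_0$ converge to those of $(a,\beta)$ at $E$, almost surely and in every $L^p$, as $j\to\infty$ and $E'\to E$.
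\end{lemma}

\begin{proof}
Take $\theta\in(\max\{\theta_0,u^2,1/2\},1)$. Expand the $p$th power of $W_{k+1}=a^2\sum_cW_k(T_c)$ and separate the terms that involve a single child. The Mecke formula gives
$$
\E[hW_{k+1}^p]\le u^{2(p-1)}\theta_0\E[hW_k^p]+C_p\sum\prod_i\E W_k^{p_i},
$$
where the sum is over partitions of $p$ into at least two parts $p_i$. The moment bound follows by induction on $p$. By \eqref{eq:unfold}, each $a_j$ is Lipschitz in $E\le E_0$, with constant $\sum_kW_k$ evaluated at $E_0$. This gives the convergence of $a_j$. That of $\beta_j$ follows from \eqref{eq:rec}, \eqref{eq:unfold} and dominated convergence.
\end{proof}

\subsection{Spectrum of $\cM(E)$}
Define $\cS$ on $L^2(\nu)$ and $J:L^2(\nu)\to L^2(\pi;\ell^2)$ by
$$
(\cS m)(T)=a(T)\sum_cm(T_c),\qquad (Jm)_i(x)=\E_x[m\,a^i].
$$
The expansion $(V-\alpha)^{-i-1}=\sum_jF(V)_{ij}\alpha^j$ and \eqref{eq:mecke} give
\begin{equation}\label{eq:intertwine}
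J\cS=\bF\bM J.
\end{equation}
The operators $\bF\bM$, $\bM\bF$ and $\cM(E)$ have the same nonzero eigenvalues, with eigenspaces of equal dimension. Let $\zeta=\sqrt{1-u^2}\,(u^j)_{j\ge0}$, a unit vector in $\ell^2$. The next lemma is the reason why the count cannot exceed the rank.

\begin{lemma}\label{lem:decomp}
For every $E\le0$, we have $\|\cM(E)\|\le r$ and
$$
\big\|\cM(E)-\bF^{1/2}(M\otimes\zeta\zeta^*)\bF^{1/2}\big\|\le u.
$$
\end{lemma}

\begin{proof}
Suppose $\bM\bF f=\lambda f$ with $\lambda\ne0$ and $f\neq0$. Then $\phi(y,\alpha)=\sum_jf_j(y)\alpha^j$ is bounded and nonzero, and $\cL_1\phi=\lambda\phi$. Comparing $|\phi|$ with a multiple of $h$ gives $|\lambda|\le r$.

Let $S$ be the forward shift on $\ell^2$ and $U=(S-u)(1-uS)^{-1}$. This is multiplication by a Blaschke factor, so it is an isometry with range $\zeta^\perp$. We claim that
\begin{equation}\label{eq:key}
U^*F(V)U\preceq u^2F(V)\qquad\text{for all }V\ge r+u.
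\end{equation}
For $f\in\ell^2$ write $\hat f(t)=\sum_jf_jt^j/j!$. Then $|\hat f(t)|\le\|f\|e^t$, and $\ip f{F(V)f}=\int_0^\infty e^{-Vt}\hat f^2\,dt$ by \eqref{eq:F}. Write $f=(1-uS)w$ and $y=\widehat{Sw}$. We have $y(0)=0$, $\hat f=\dot y-uy$ and $\widehat{Uf}=-u(\dot y-ry)$. Integration by parts gives
\begin{align*}
u^2\ip f{F(V)f}-\ip{Uf}{F(V)Uf}
&=u^2(r-u)\int_0^\infty e^{-Vt}\big(2y\dot y-(r+u)y^2\big)\,dt\\
&=u^2(r-u)(V-r-u)\int_0^\infty e^{-Vt}y^2\,dt\ge0.
\end{align*}
This proves \eqref{eq:key}. Averaging over $V$ yields $U^*\bF U\preceq u^2\bF$, so $\bF^{1/2}U=u\,\mathsf C\,\bF^{1/2}$ for a contraction $\mathsf C$. Now $I-\zeta\zeta^*=UU^*$, and $U$ commutes with $\bM$. The difference in the lemma therefore equals
$$
\bF^{1/2}U\bM U^*\bF^{1/2}=u^2\,\mathsf C\,\cM(E)\,\mathsf C^*,
$$
whose norm is at most $u^2r=u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Take $E=0$. By \eqref{eq:F}, $\ip\zeta{F(V)\zeta}=(1-u^2)/(V-2u)$, and the expectation of this given $\xi=x$ is $\omega(x)$. Hence $\bF^{1/2}(M\otimes\zeta\zeta^*)\bF^{1/2}$ has the same nonzero eigenvalues as $\omega^{1/2}M\omega^{1/2}$. The first claim follows from Lemma~\ref{lem:decomp} and Weyl's inequality. For $k>K_s$ we have $\rho_k^0(sr)=0$, so $\rho_k(sr)\le u<1$.

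If $r^2\ge\mu_1$, then $\cM_r=M\otimes F(r+u)$ and $F(r+u)\zeta=u\zeta$. Thus $\cM_r$ is the direct sum of $M/r$ and an operator of norm at most $u$. If $r^2<\mu_1$, then $\cS b=rb$ by \eqref{eq:plus}, and $Jb\ne0$. By \eqref{eq:intertwine}, $r$ is an eigenvalue of $\cM_r$, and it is the largest one by Lemma~\ref{lem:decomp}.
\end{proof}

\subsection{An identity for eigenvectors}
We shall use the following identity both on the tree and on $G$. Attach a vector $X_v$ to each node of a graph and numbers $a_{vw},\beta_{vw}$ to each directed edge. Put
$$
\frac1{g_v}=r-u-E+\sum_{w\sim v}(u-a_{wv}),\qquad t_v=g_v\Big(1+\sum_{w\sim v}a_{wv}\beta_{wv}\Big),\qquad m_{vw}=X_v-sa_{vw}X_w.
$$
Directly from the definitions,
\begin{align}
((\sH-E)X)_v&=X_v/g_v-s\sum_{w\sim v}m_{wv},\label{eq:linear}\\
\|X_v\|^2&=t_v\ip{X_v}{((\sH-E)X)_v}+\sum_{w\sim v}\Theta_{vw},\label{eq:vertex}
\end{align}
where $\Theta_{vw}=st_v\ip{X_v}{X_w}-a_{wv}(\beta_{wv}+t_v)\|X_v\|^2$.

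Suppose now that $(a_{vw},\beta_{vw})$ is obtained by one step of \eqref{eq:rec} from the pairs $(a_{zv},\beta_{zv})$ with $z\ne w$. Then $1/g_v=1/a_{vw}-a_{wv}$, and
\begin{equation}\label{eq:t}
t_v=\frac{\beta_{vw}+a_{vw}a_{wv}\beta_{wv}}{1-a_{vw}a_{wv}}.
\end{equation}
Let $c_{vw}=(\beta_{vw}+\beta_{wv})/(1-a_{vw}a_{wv})$. If \eqref{eq:t} holds at both ends of an edge, then $\beta_{wv}+t_v=c_{vw}$ and $t_v+t_w=(1+a_{vw}a_{wv})c_{vw}$. Consequently
\begin{equation}\label{eq:edge}
\Theta_{vw}+\Theta_{wv}=s\,c_{vw}\ip{m_{vw}}{m_{wv}}.
\end{equation}

\subsection{Limiting eigenvectors}
For admissible $E$, let
$$
\cN_E=\{\varphi\in L^2(\nu):\ m=(1-ua)\varphi\text{ satisfies }m=s\cS m\},
$$
and define a symmetric kernel in $L^2(\nu\otimes\nu)$ by
$$
Q_E(T,T')=\frac s2\,\kappa(\xi,\xi')\,\frac{\beta+\beta'}{1-aa'}\,(1-ua)(1-ua').
$$
Let $\varphi_c$ be the value of $\varphi$ at $T$ re-rooted at the child $c$. By \eqref{eq:mecke}, the form
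$$
\mathfrak h(\varphi,\psi)=\E\Big[\psi\Big((r-u+u\deg)\varphi-s\sum_c\varphi_c\Big)\Big]
$$
is symmetric and continuous on $L^2((1+\deg)\nu)$.

\begin{proposition}\label{prop:tree}
Let $E$ be admissible and $\varphi\in\cN_E$.
\begin{enumerate}[(a)]
\item $\varphi\in L^2((1+\deg)\nu)$, and $\mathfrak h(\varphi,\psi)=E\ip\varphi\psi$ for all $\psi$ in this space. In particular, the spaces $\cN_E$ are mutually orthogonal.
\item $\E[Q_E\,\varphi\varphi']=\E\varphi^2$.
\item If $\varphi\ne0$, then $s\E[\kappa(\xi,\xi')\varphi\varphi']>0$.
\end{enumerate}
Moreover, $\sum_{E<0}\dim\cN_E=N(sr)$. If $0$ is admissible, then $\dim\cN_0\le\bar N(sr)-N(sr)$.
\end{proposition}

\begin{proof}
(a) The equation $m=s\cS m$ and \eqref{eq:plus} give
\begin{equation}\label{eq:phiplus}
\varphi(T\oplus T')=\frac{m+sam'}{1-aa'},\qquad\text{hence}\qquad \varphi(T\oplus T')-sa\,\varphi(T'\oplus T)=m.
\end{equation}
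The first formula and \eqref{eq:mecke} give the integrability. Let $X_v$ be the value of $\varphi$ at the tree re-rooted at $v$. Let $(a_{vw},\beta_{vw})$ be the value of $(a,\beta)$ at the component of $v$ after the edge $vw$ is cut. By the second formula, $m_{vw}$ is the value of $m$ at that component. So the right side of \eqref{eq:linear} at the root equals $m/a-s\sum_cm(T_c)=0$, which proves (a).

(b) For bounded $\phi$ and any $m\in L^2(\nu)$, the Mecke formula gives
\begin{equation}\label{eq:second}
\begin{split}
\E[\phi\,(\cS m)^2]={}&\E\big[\kappa(\xi,\xi')\,(a^2\phi)(T\oplus T')\,m'^2\big]\\
&+\E\big[\kappa(\xi,\xi')\kappa(\xi,\xi'')\,(a^2\phi)(T\oplus T'\oplus T'')\,m'm''\big].
\end{split}
\end{equation}
Take $m=s\cS m$ and $\phi=h\min\{\beta,t\}$. By \eqref{eq:plus} and Lemmas~\ref{lem:h} and~\ref{lem:W}, $\E\phi m^2\le\theta_0\E\phi m^2+C$ with $C$ independent of $t$. Thus $\E\beta m^2<\infty$. By \eqref{eq:t} and \eqref{eq:phiplus}, the terms $\Theta$ are then integrable. Take expectations in \eqref{eq:vertex} at the root, apply \eqref{eq:mecke}, symmetrize in $T,T'$ and use \eqref{eq:edge}. This gives (b).

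(c) For $\phi=h$, the first term on the right of \eqref{eq:second} is at most $\theta_0\E hm^2$. The second is a quadratic form in $m$ with a bounded kernel that depends only on $(\xi',a')$ and $(\xi'',a'')$. If $Jm=0$, then $\E[m\mid\xi,a]=0$ and the second term vanishes. Hence $J$ is injective on $\ker(1-s\cS)$.

Let $w=Jm\neq0$ and $f=\bF^{1/2}\bM w$. By \eqref{eq:intertwine}, $\bF^{1/2}f=sw$ and $s\cM(E)f=f$. Since $\ip\zeta{w(x)}=\sqrt{1-u^2}\,\E_x\varphi$, Lemma~\ref{lem:decomp} gives
$$
s(1-u^2)\E[\kappa(\xi,\xi')\varphi\varphi']\ge(1-u)\|f\|^2>0.
$$

It remains to count dimensions. The injectivity of $J$ shows that
\begin{equation}\label{eq:dim}
\dim\cN_E\le\dim\ker(1-s\cM(E)).
\end{equation}
The bound used in (c) also shows that $\cS^*\cS\preceq\theta_0I+{}$a compact operator on $L^2(h\nu)$. So $\cS$ has essential norm less than one there, and $1-s\cS$ is Fredholm of index zero. If $E<0$, then $b\ge u-1/(r-E)>0$, so the law of $a$ given $\xi$ has infinite support in $[0,u]$. The map $J^*f=\sum_jf_j(\xi)a^j$ is then injective. It sends $\ker(1-s\bM\bF)$ into $\ker(1-s\cS^*)$. Therefore \eqref{eq:dim} is an equality for $E<0$.

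The function $a$ is continuous in $E<0$ by Lemma~\ref{lem:W}, and at $0$ by monotone convergence. Hence $\cM(E)$ is norm continuous on $(-\infty,0]$. It tends to zero as $E\to-\infty$. Since $\bF$ increases with $E$, for $E'<E$ we have $\cM(E')=\mathsf C\cM(E)\mathsf C^*$ with a contraction $\mathsf C$. Thus the $k$th positive eigenvalue of $s\cM(E)$ is continuous and nondecreasing in $E$. It cannot equal $1$ on an interval, because by (a) only countably many $\cN_E$ are nonzero. So it equals $1$ at exactly one negative $E$ if $k\le N(sr)$, and at no negative $E$ otherwise. The last claim is \eqref{eq:dim} at $E=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Fix an admissible $E_0$ and take $\theta$ from Lemma~\ref{lem:W}. Set
$$
R=2\kappa_++2,\qquad L=\Big\lfloor\frac{\log n}{100\log R}\Big\rfloor,\qquad \ell=\lfloor c_0L\rfloor,\qquad \eta=\theta^{\ell/4},
$$
where $c_0\in(0,1/2)$ is small enough that $R^{3\ell}\le\theta^{-L/4}$. Then $n^{-1/800}\le\eta\le n^{-c}$ for some $c>0$ and all large $n$. The main step is the following bound.

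\begin{theorem}[Upper bound on the count]\label{thm:upper}
With high probability, $\sH$ has at most $N_0=\sum_{E\le E_0}\dim\cN_E$ eigenvalues in $(-\infty,E_0+\eta]$.
\end{theorem}

Let $T_v$ be the labelled tree of non-backtracking walks in $G$ that start at $v$. Let $T_{vw}$ be its subtree of walks whose first step is not to $w$. For functions $\phi$ and $\Phi$ of one and two trees, define a vector and a matrix by
$$
[\phi]_v=n^{-1/2}\phi(T_v),\qquad [\Phi]_{vw}=n^{-1}\Phi(T_v,T_w).
$$
The three lemmas of this appendix are proved in Section~\ref{sec:lemmas}.

\begin{lemma}\label{lem:sample}
Let $q\le3$. Let $\Phi$, which may depend on $n$, be a function of the first $L$ generations of $q$ trees with $|\Phi|\le n^{1/20}$. With probability $1-O(n^{-10})$,
$$
\Big|n^{-q}\sum_{v_1,\dots,v_q}\Phi(T_{v_1},\dots,T_{v_q})-\int\Phi\,d\nu^{\otimes q}\Big|\le n^{-1/20}.
$$
Moreover, there are a constant $C_0$ and a sequence $\log^2n\le\Lambda=n^{o(1)}$ such that {\rm(G1)} and {\rm(G2)} below hold with probability $1-O(n^{-10})$, and {\rm(G3)} holds with high probability. Balls are understood as induced subgraphs.
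\begin{enumerate}
\item[(G1)] For all $j$, every ball of radius $j$ has at most $\Lambda R^j$ nodes, and every set of $j$ nodes spans at most $C_0j$ edges.
\item[(G2)] Let $v\ne w$ and $k\le j\le L$. If the ball of radius $j$ about $v$ in $G-w$ is a tree, then this tree satisfies $W_{k,j}\le\Lambda\theta^k$ at $E_0$.
\item[(G3)] Every ball of radius $L$ contains at most one cycle. For $j\le2L+1$ there are at most $\Lambda R^j$ cycles of length $j$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:tree}, there are $E_1\le\dots\le E_N<0$ and orthonormal functions $\varphi_k\in\cN_{E_k}$ that span all the $\cN_E$ with $E<0$. Approximate them within $\eps$ in $L^2((1+\deg)\nu)$ by bounded local functions $\tilde\varphi_k$. By Lemma~\ref{lem:sample}, with high probability
$$
[\tilde\varphi_j]^T[\tilde\varphi_k]=\delta_{jk}+O(\eps),\qquad [\tilde\varphi_j]^T\sH[\tilde\varphi_k]=E_k\delta_{jk}+O(\eps).
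$$
The min-max principle gives $\lambda_k/r\le E_k+O(\eps)$. Theorem~\ref{thm:upper} with $E_0=E_k-\eps$ gives $\lambda_k/r>E_k-\eps$. With $E_0=-\eps$ it gives $\lambda_{N+1}/r>-\eps$. This proves (i). Part (ii) is Theorem~\ref{thm:upper} with $E_0=0$.

For (iii), put $E_{N+1}=0$. The trace of $\sH$ on the span of $[\tilde\varphi_1],\dots,[\tilde\varphi_k]$ exceeds the sum of its $k$ smallest eigenvalues by $O(\eps)$. Whenever $E_k<E_{k+1}$, this span is therefore within $O(\sqrt\eps)$ of the span of the first $k$ eigenvectors. So a unit eigenvector for $\lambda_k$ is within $O(\sqrt\eps)$ of $\sum_j\alpha_j[\tilde\varphi_j]$, where $\varphi=\sum_j\alpha_j\varphi_j$ is a unit vector of $\cN_{E_k}$. Since $\|\bar A\|\le\kappa_+$, Lemma~\ref{lem:sample} gives $x^T\bar Ax=\E[\kappa(\xi,\xi')\varphi\varphi']+O(\sqrt\eps)$. Now use Proposition~\ref{prop:tree}(c) and the compactness of the unit sphere of $\cN_{E_k}$.
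\end{proof}

\subsection{Deleting one edge}
Call a graph \emph{good} if it satisfies (G1)--(G3), and write $\E_g$ for expectation restricted to good graphs. We write $x\prec y$ or $x=O_\prec(y)$ if $|x|\le C\Lambda^Cy$ for a constant $C$. In a good graph all degrees are $\prec1$.

Under (G1), every subgraph has a node of degree at most $2C_0$, so the edges can be oriented with out-degrees at most $2C_0$. Using $2|x_vx_w|\le2rx_v^2+\frac u2x_w^2$ on each edge $v\to w$, we obtain
\begin{equation}\label{eq:orient}
|x^TAx|\le\tfrac u2\,x^TDx+4C_0r\|x\|^2.
\end{equation}
In particular $\sH\succeq(1-C_1)I$ for some constant $C_1>|E_0|$.

\begin{lemma}\label{lem:green}
Let $G$ be good, $E\in[-C_1,E_0+\sqrt\eta]$ and $2\le j\le L$. For large $n$, all the trees $T_v$ and $T_{vw}$ satisfy
$$
0<a_j\le(1+1/L)u,\qquad 1/a_j+\beta_j\prec1,\qquad |a_j-a_{j-1}|+|\beta_j-\beta_{j-1}|\prec\theta^j.
$$
For every node $v$ there are vectors $p,\dot p,\varrho,\dot\varrho$ with
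\begin{equation}\label{eq:param}
\begin{gathered}
(\sH-E)p=e_v+\varrho,\qquad(\sH-E)\dot p=p+\dot\varrho,\\
\|p\|+\|\dot p\|\prec1,\qquad\|\varrho\|+\|\dot\varrho\|\prec\theta^{j/2}.
\end{gathered}
\end{equation}
The vector $p$ is supported in the ball of radius $j$ about $v$. If this ball is a tree, then $p_v=a_j(T_v)/(1-ua_j(T_v))$. Finally, the spectral projection $\Pi$ of $\sH$ on $(-\infty,E_0+\sqrt\eta]$ satisfies
\begin{equation}\label{eq:deloc}
\|\Pi e_v\|^2\prec\theta^{L/2}.
\end{equation}
\end{lemma}

We now cut the spectrum into windows. Fix an integer $i_0$, independent of $n$, with $n\eta^{(i_0-2)/2}\to0$. For $i\in\mathbb Z$, let
$$
\chi_i(\lambda)=\cos\frac{\pi(\lambda-E_0-i\eta)}{2\eta}\quad\text{if }|\lambda-E_0-i\eta|\le\eta,
$$
and $\chi_i(\lambda)=0$ otherwise. Then $\sum_i\chi_i^2=1$. Let $\Pi_i$ be the spectral projection of $\sH$ on the support of $\chi_i$, and put $n_i=\Tr\chi_i(\sH)^2$. Thus $\Tr\Pi_i\le n_{i-1}+n_i+n_{i+1}$.

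We consider the $O(1/\eta)$ windows with $i\le i_0$ and $E_0+i\eta\ge-C_1$. To window $i$ we attach the parameter $E^i=\min\{E_0+i\eta,E_0\}$, which is within $O(\eta)$ of all its points. When a window is fixed, we write $X=\chi_i(\sH)$ and $X_v=Xe_v$. We also take $E=E^i$ and $(a_{vw},\beta_{vw})=(a_\ell,\beta_\ell)(T_{vw})$ in \eqref{eq:linear}--\eqref{eq:edge}.

Call a triple $(G',v,w)$ \emph{regular} if both $G'$ and $G=G'+vw$ are good, and the balls of radius $\ell$ about $v$ and $w$ in $G'$ are disjoint trees. For such a triple, primes denote quantities computed in $G'$. The trees $T_{vw}$ and $T_v'$ then agree in their first $\ell$ generations. Put
$$
\sigma^2=\sum_{z\in\{v,w\}}\big(\|\Pi_ie_z\|^2+\|\Pi_i'e_z\|^2\big).
$$

\begin{lemma}\label{lem:delete}
For every regular triple and every window,
$$
\|m_{vw}-(1-ua_{vw})X'_v\|\prec\eta\sigma,\qquad \|X-X'\|\le C\sigma/\eta.
$$
\end{lemma}

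\subsection{From edges to pairs}
For a bounded local function $\phi$, put
$$
\phi^*(T)=\E[\kappa(\xi,\xi')\phi(T'\oplus T)\mid T],\qquad \cD_E\phi=(1/a-u)\phi-s(1-ua)\phi^*.
$$
By \eqref{eq:mecke}, $\ip{\cD_E\phi}\varphi=\E[\phi\,(m/a-s\sum_cm(T_c))]$, where $m=(1-ua)\varphi$. Hence the range of $\cD_E$ is a dense subspace of $\cN_E^\perp$. Define $Q^i$ and $\cD^i$ like $Q_E$ and $\cD_E$, using $(a_\ell,\beta_\ell)$ at $E^i$ in place of $(a,\beta)$.

Let $\mathcal Z$ be the set of nodes within distance $\ell+1$ of a cycle of length at most $2\ell+1$. In a good graph, $|\mathcal Z|\prec R^{3\ell}$. Put
$$
\epsilon_i=\E_g\Big[\eta\Tr\Pi_i+\sum_{v\in\mathcal Z}\|\Pi_ie_v\|^2\Big]+\frac1n.
$$

\begin{proposition}\label{prop:resample}
Fix bounded local functions $\phi,\psi$. Uniformly over the windows,
\begin{align}
\E_g n_i&=\E_g\Tr\big(X[Q^i]X\big)+O_\prec(\epsilon_i),\label{eq:A}\\
\E_g\ip{X[\cD^i\phi]}{X[\psi]}&=o(1)\E_gn_i+O_\prec(\epsilon_i).\label{eq:B}
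\end{align}
\end{proposition}

\begin{proof}
All sums are over ordered pairs, and $\kappa_{vw}=\kappa(\xi_v,\xi_w)$. Since the edges are independent given the labels,
\begin{equation}\label{eq:exchange}
\E\sum_{v\sim w}\Psi(G-vw,v,w)=\E\sum_{v\ne w,\ v\not\sim w}\frac{\kappa_{vw}}{n-\kappa_{vw}}\,\Psi(G,v,w).
\end{equation}
We apply this to functions $\Psi$ supported on regular triples. For
\begin{equation}\label{eq:cost}
\Psi=\eta\big(\sigma^2+(n_i+n_i')/n\big),
\end{equation}
the value of \eqref{eq:exchange} is $\prec\epsilon_i$. To see this, use the left side for the unprimed terms and the right side for the primed ones.

\emph{Irregular triples.} Let $G$ be good. By \eqref{eq:exchange} and Lemma~\ref{lem:sample}, the expected number of pairs whose addition or deletion violates (G1) or (G2) is $O(n^{-7})$. Every summand below is $\prec1$, so these pairs are negligible.

Property (G3) is preserved by deleting edges. Hence every other edge $vw$ with $(G-vw,v,w)$ irregular has both ends in $\mathcal Z$. Property (G3) is also preserved by adding $vw$, provided that $v$ and $w$ are at distance more than $2L$ from each other and from all cycles of length at most $2L+1$. Indeed, no new cycle of such length is created, and a ball of radius $L$ that contains a cycle contains one of such length. So at most $n^{3/2}$ other pairs give an irregular $(G,v,w)$. By the Cauchy--Schwarz inequality, sums over these pairs satisfy
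\begin{equation}\label{eq:irregular}
\frac1n\sum\|X_v\|\|X_w\|\le n^{-1/4}n_i,\qquad n^{-3/2}\sum\|X_w\|\le n^{-1/4}\sqrt{n_i}.
\end{equation}

\emph{Proof of \eqref{eq:A}.} By Lemma~\ref{lem:green}, \eqref{eq:t} holds up to $O_\prec(\theta^\ell)$, and $t_v,c_{vw}\prec1$. Also $\|(\sH-E^i)X\|_F\le C\eta\sqrt{n_i}$. Summing \eqref{eq:vertex} over $v$ and using \eqref{eq:edge}, we get
$$
n_i=\frac s2\sum_{v\sim w}c_{vw}\ip{m_{vw}}{m_{wv}}+O_\prec(\eta n_i).
$$
The edges inside $\mathcal Z$ contribute $O_\prec(\sum_{v\in\mathcal Z}\|X_v\|^2)$. For a regular triple, Lemma~\ref{lem:delete} gives
$$
\tfrac s2\,c_{vw}\ip{m_{vw}}{m_{wv}}=Q^i(T_v',T_w')\ip{X_v'}{X_w'}+O_\prec(\eta\sigma^2).
$$
Apply \eqref{eq:exchange}. Replace $n-\kappa_{vw}$ by $n$, at a cost $O_\prec(n_i/n)$, and restore the irregular pairs using \eqref{eq:irregular}. The resulting sum is $n^{-1}\sum_{v,w}Q^i(T_v,T_w)\ip{X_v}{X_w}=\Tr(X[Q^i]X)$.

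\emph{Proof of \eqref{eq:B}.} Let $Y=X[\psi]$, so that $\|Y\|\le C\min\{1,\sqrt{n_i}\}$. We have $1/g_v=1/a_\ell(T_v)-u+O_\prec(\theta^\ell)$, and so \eqref{eq:linear} gives
$$
\ip{X[(1/a_\ell-u)\phi]}Y=\frac s{\sqrt n}\sum_{v\sim w}\phi(T_v)\ip{m_{wv}}Y+O_\prec(\eta n_i).
$$
The edges inside $\mathcal Z$ contribute $O_\prec(n^{-1/2}R^{3\ell}n_i)=O_\prec(\eta n_i)$. For a regular triple, $\phi(T_v)=\phi(T_v'\oplus T_w')$, and $[\psi]$ differs from $[\psi]'$ in $O_\prec(1)$ coordinates. Lemma~\ref{lem:delete} thus gives $\|Y-Y'\|\prec\sigma/\eta+\sqrt{n_i'/n}$, and
$$
\ip{m_{wv}}Y-(1-ua_{wv})\ip{X_w'}{Y'}\prec\eta\sigma\sqrt{n_i}+\sigma^2/\eta+\sigma\sqrt{n_i'/n}.
$$
After division by $\sqrt n$, the right side is at most a constant times \eqref{eq:cost}, because $n^{-1/2}\le\eta^2$. Apply \eqref{eq:exchange} and \eqref{eq:irregular} as before. This yields
$$
\E_g\ip{X[(1/a_\ell-u)\phi]}Y=s\E_g\ip{Xy}Y+O_\prec(\epsilon_i),
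$$
where $y_w=n^{-3/2}(1-ua_\ell(T_w))\sum_v\kappa_{vw}\phi(T_v\oplus T_w)$. Finally, $\|y-[(1-ua_\ell)\phi^*]\|^2$ is the average, over triples of nodes, of a bounded function whose integral under $\nu^{\otimes3}$ is zero. By Lemma~\ref{lem:sample} it is $o(1)$ with probability $1-O(n^{-10})$. This proves \eqref{eq:B}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\eps\in(0,1/6)$ and $E\in[-C_1,E_0]$. Let $P$ be the orthogonal projection of $L^2(\nu)$ onto $\cN_E$, and regard $Q_E$ as a Hilbert--Schmidt operator. Proposition~\ref{prop:tree}(b) says that $PQ_EP=P$. Hence $Q_E-P$ is the symmetric part of $(1-P)Q_E(1+P)$, an operator with range in $\cN_E^\perp$. The range of $\cD_E$ is dense in that space. So there are finitely many bounded local functions $\varphi_k,\phi_q,\psi_q$, with the $\varphi_k$ orthonormal, such that the kernel
$$
\Xi=Q_E-\sum_{k\le\dim\cN_E}\varphi_k\otimes\varphi_k-\sum_q\big(\cD_E\phi_q\otimes\psi_q+\psi_q\otimes\cD_E\phi_q\big)
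$$
has norm less than $\eps$ in $L^2(\nu\otimes\nu)$.

Let $\Xi^i$ be the same kernel built from $Q^i$ and $\cD^i$. By Lemma~\ref{lem:W} and the bound $1/a_\ell\le r+C_1+u\deg$, its norm is less than $\eps$ when $n$ is large and $E^i$ lies in a fixed neighborhood of $E$. Cover $[-C_1,E_0]$ by finitely many such neighborhoods with distinct centers, and assign each window to one that contains $E^i$.

On good graphs $\Xi^i\prec1$. Apply Lemma~\ref{lem:sample} to $\min\{(\Xi^i)^2,n^{1/20}\}$ and to the products $\varphi_j\varphi_k$. Outside an event of probability $O(n^{-9})$, a good graph has $\|[\Xi^i]\|_F\le2\eps$ for every window, and the Gram matrix of the $[\varphi_k]$ is at most $(1+\eps)I$ for every center. Proposition~\ref{prop:resample} now gives, for a window assigned to $E$,
$$
(1-3\eps)\E_gn_i\le\E_g\sum_{k\le\dim\cN_E}\big\|\chi_i(\sH)[\varphi_k]\big\|^2+O_\prec(\epsilon_i).
$$
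Add the random sums on the right over any set of windows assigned to $E$. The total is at most $(1+\eps)\dim\cN_E$, because $\sum_i\chi_i^2\le1$. It is also at most $(1+\eps)\sum_in_i$.

Put $\Sigma_j=\sum_{i\le j}n_i$. By \eqref{eq:deloc} and the choice of $\ell$,
$$
\sum_{i\le j}\epsilon_i\prec\eta\E_g\Sigma_{j+1}+\theta^{L/4}+\frac1{n\eta}.
$$
Hence, for $1\le j\le i_0$,
\begin{equation}\label{eq:iterate}
(1-3\eps)\E_g\Sigma_j\le(1+\eps)\E_g\min\{N_0,\Sigma_j\}+\sqrt\eta\,\E_g\Sigma_{j+1}+o(1).
\end{equation}
Start from $\Sigma_{i_0+1}\le n$ and iterate downwards in $j$. By the choice of $i_0$, this gives $\E_g\Sigma_1\le\E_g\Sigma_2\le3N_0+o(1)$. Then \eqref{eq:iterate} with $j=1$ gives
$$
\E_g(\Sigma_1-N_0)_+\le10N_0\eps+o(1).
$$
The number of eigenvalues in $(-\infty,E_0+\eta]$ is an integer that is at most $\Sigma_1$. Since $\eps$ is arbitrary and $G$ is good with high probability, Markov's inequality completes the proof.
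\end{proof}

\subsection{Proofs of the lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
The graph $G$ can be coupled as a subgraph of an Erd\H os--R\'enyi graph of mean degree $\kappa_++1$. The growth bound for balls and the absence of balls with two cycles are standard for that graph \cite[Section 9]{BLM}. The expected number of cycles of length $j$ is at most $\kappa_+^j$, which gives the rest of (G3). The edge bound in (G1) fails with probability at most
$$
\sum_{j\le n}\Big[\frac{en}j\Big(\frac{e\kappa_+j}{2C_0n}\Big)^{C_0}\Big]^j,
$$
which is $O(n^{-10})$ for large $C_0$.

Consider the balls of radius $j\le L$ about $q$ fixed distinct nodes. On the event that they are disjoint trees with $t\le n^{1/10}$ nodes in total, their law has density $1+O(t^2/n)$ with respect to that of the first $j$ generations of independent trees. Indeed, choosing the nodes contributes $n^{t-q}(1+O(t^2/n))$, each edge contributes $\kappa/n$, and the non-edges among these nodes contribute $1-O(t^2/n)$. The probability that no other node attaches to a node $z$ of depth less than $j$ is $\exp(-\sum_zd(\xi_z))(1+O(t^2/n))$. The same calculation applies to $G-w$.

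By this comparison, Lemma~\ref{lem:W} and Markov's inequality with a high moment, (G2) holds with probability $1-O(n^{-10})$ when $\Lambda=n^\delta$, for any fixed $\delta>0$. Now let $\delta\to0$ slowly.

The comparison also shows that the average of $\Phi$ has mean $\int\Phi\,d\nu^{\otimes q}+O(n^{-1/2})$. Generate $G$ from $n$ independent blocks, where block $v$ consists of $\xi_v$ and uniform variables deciding the edges $vw$ with $w<v$. Changing a set of blocks affects only the balls that meet this set in one of the two graphs. On configurations whose balls of radius $L$ all have at most $n^{1/20}$ nodes, the average is therefore $Cn^{-9/10}$-Lipschitz in the Hamming distance. Extend it to a function on all configurations with the same bound and Lipschitz constant, and apply McDiarmid's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:green}]
We first show that $W_{k,j}\prec\theta^k$ at $E_0$ for the trees $T_v$ and $T_{vw}$. Let $\mathcal C$ be the union of the cycle in the ball of radius $L$ about $v$ and the shortest path from $v$ to it, or $\{v\}$ if there is no cycle. The rest of the ball consists of trees hanging from $\mathcal C$. A non-backtracking walk from $v$ makes some number $t$ of steps in $\mathcal C$, in one of at most $2(t+1)$ ways. It then stops, or it leaves $\mathcal C$ for good through one of $O_\prec(1)$ edges. Each factor $a^2$ is at most $u^2\le\theta$, and (G2) applies to the hanging trees. Summing over $t$ proves the bound.

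The bound extends to $E\le E_0$ by monotonicity. For $E>E_0$, it persists up to a constant factor as long as all the $a_j$ with $j\le L$, on all these trees, are at most $1+1/L$ times their values at $E_0$. As long as that holds, \eqref{eq:rec} and \eqref{eq:unfold} give $\partial_E\log a_j=\beta_j\prec1$. By continuity it holds on an interval of length at least $(C\Lambda^C)^{-1}>\sqrt\eta$. The bound $1/a_j\prec1$ follows from the degree bound.

Next, $a_j-a_{j-1}=a_ja_{j-1}\sum_c(a_{j-1}-a_{j-2})(T_c)$. Unfolding this expresses $a_j-a_{j-1}$ as a sum of products of $2j-1$ positive factors $a$, with total at most $W_{j-1,j}$. Each product has logarithmic derivative $\prec1$ in $E$. This gives both difference bounds.

Let $g=a_j(T_v)/(1-ua_j(T_v))$. On the tree $T_v$ with root $o$, define
$$
\tilde p(y)=g\,s^{|y|}\prod_{o<z\le y}a_{j-|z|}\big((T_v)_z\big)\quad\text{for }|y|<j,
$$
and $\tilde p(y)=0$ otherwise. Let $\tilde\sH$ be the rescaled Bethe Hessian of $T_v$. By \eqref{eq:rec}, $(\tilde\sH-E)\tilde p=e_o+\tilde\varrho$, where $\tilde\varrho$ is supported on generation $j$ and $\|\tilde\varrho\|^2\le CW_{j,j}$. Also $\|\tilde p\|^2\le C\sum_{k<j}W_{k,j}$. Differentiation in $E$ multiplies each entry by $O_\prec(1)$ and gives the second equation in \eqref{eq:param} on the tree.

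Now sum each of the four vectors over the walks with a given endpoint. This map to vectors on $G$ intertwines $\tilde\sH$ and $\sH$. By the description of walks above, each node is the endpoint of $O(L^2)$ walks of length at most $L$. So norms grow by a factor $O(L)$ at most. This proves \eqref{eq:param} and the claims about $p$.

Finally, take $j=L$ and let $\Pi_I$ be the spectral projection on an interval $I\ni E$ of length $\theta^{L/2}$. By \eqref{eq:param}, $\|\Pi_Ie_v\|\le\theta^{L/2}\|p\|+\|\varrho\|\prec\theta^{L/2}$. Summing the squares over $O(\theta^{-L/2})$ intervals gives \eqref{eq:deloc}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:delete}]
The difference of the two matrices is
$$
\Delta=\sH-\sH'=u(e_ve_v^T+e_we_w^T)-s(e_ve_w^T+e_we_v^T).
$$
For eigenpairs $(\lambda,x)$ of $\sH$ and $(\lambda',x')$ of $\sH'$, we have $(\lambda-\lambda')\ip x{x'}=\ip x{\Delta x'}$. Let $f$ be a Lipschitz function supported in the window. Then $f(\lambda)-f(\lambda')$ vanishes unless $\lambda$ or $\lambda'$ lies in the window, so
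$$
\|f(\sH')-f(\sH)\|_F^2\le\mathrm{Lip}(f)^2\big(\|\Pi_i\Delta\|_F^2+\|\Pi_i'\Delta\|_F^2\big)\le C\,\mathrm{Lip}(f)^2\sigma^2.
$$
For $k=0,1,2$, let $f_k(\lambda)=(\lambda-E^i)^k\chi_i(\lambda)$ and $\sD_k=f_k(\sH')-f_k(\sH)$. It follows that $\|\sD_k\|\le C\eta^{k-1}\sigma$. The case $k=0$ is the second claim.

Take the vectors of \eqref{eq:param} for $G'$ at $v$, with $j=\ell$ and $E=E^i$. Then
$$
(\sH-E^i)p=e_v+\varrho+\Delta p,\qquad(\sH-E^i)\dot p=p+\dot\varrho+\Delta\dot p.
$$
Apply $f_0(\sH)$ and $f_1(\sH)$ to these two equations, and subtract them from the corresponding equations for $\sH'$. This gives
$$
\sD_1p=X_v'-X(e_v+\Delta p)+\sD_0\varrho,\qquad \sD_2\dot p=\sD_1p+\sD_1\dot\varrho-f_1(\sH)\Delta\dot p.
$$
Therefore
$$
X_v'-X(e_v+\Delta p)=\sD_2\dot p-\sD_1\dot\varrho+f_1(\sH)\Delta\dot p-\sD_0\varrho.
$$
Each term on the right has norm $\prec\eta\sigma$, since $\theta^{\ell/2}=\eta^2$ and $\|f_1(\sH)\Delta\|\le C\eta\sigma$. By regularity, $p_w=0$ and $p_v=a_{vw}/(1-ua_{vw})$. Hence $(1-ua_{vw})(e_v+\Delta p)=e_v-sa_{vw}e_w$, and the first claim follows.
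\end{proof}

\section{Proofs of Corollary~\ref{cor} and Theorem~\ref{thm:beyond}}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $d(x)$ is not constant, then $1$ is not an eigenfunction of $M$, so $d=\ip1{M1}<\mu_1$. By Chebyshev's inequality, $r_a$ and $r_m$ are within $n^{-1/3}$ of $d^{1/2}$ and $\tilde d^{1/2}$ with high probability. Since $\|A\|\prec1$, replacing them by these limits moves the eigenvalues by $O_\prec(n^{-1/3})$. Parts (i) and (ii) now follow from Theorems~\ref{thm:main} and~\ref{thm:rank}.

For (iii), $N(r)\le\|\cM_r\|_{\rm HS}^2$ is bounded on $\mathcal R$, so its maximum is attained. Theorem~\ref{thm:main}(i) at a maximizer gives the lower bound for small $\eps$. If $r\in\mathcal R$ and a unit vector $x$ satisfies $x^TH(r)x\le0$, then \eqref{eq:orient} gives $|x^TAx|\le x^TDx\le C$. Hence $x^TH(r')x\le x^TH(r)x+C|r-r'|$ for $r'\in\mathcal R$. Fix a sufficiently fine finite grid in $\mathcal R$. The number of eigenvalues of $H(r)$ below $-\eps$ is then at most the number below $-\eps/2$ at the nearest grid point. Apply Theorem~\ref{thm:main}(i) at each grid point.
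\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beyond}]
(i) There is a $k$-dimensional space of bounded functions $f$ with $\ip f{Mf}\ge\tilde\mu_k\int d(x)f^2\,d\pi$. For the vector $y_v=f(\xi_v)/\sqrt n$, the law of large numbers gives
$$
y^TH(r)y\to\int(r^2-1+d(x))f^2\,d\pi-r\ip f{Mf}.
$$
Under \eqref{eq:suff}, the limit is negative definite on this space. So $N(r)\ge k$ by Theorem~\ref{thm:main}(i). For the last statement, take $r^2=d_{\min}-1$ and use Corollary~\ref{cor}(iii).

(ii) Let $\bar\Gamma(x)=\E_x\Gamma$ and $\epsilon=\ip{\bar\Gamma}{\phi_1}>0$. The bounds on $\kappa$ give $\bar\Gamma(x)\asymp\epsilon$ uniformly in $x$. The quantity $\E\gamma$ is a decreasing limit of continuous functions of $r$ and vanishes at $r^2=\mu_1$, so $\epsilon\to0$ as $\delta\downarrow0$.

Since $\gamma\le u^2\Gamma$, the function $y(x)=\E_x\Gamma^2$ satisfies $y\le u^4My+\bar\Gamma^2$. For small $\delta$, $u^4\mu_1$ is less than and bounded away from $1$. Integrating against $\phi_1$ gives $\int y\,d\pi=O(\epsilon^2)$, and then $\sup y=O(\epsilon^2)$. By \eqref{eq:gamma}, $\bar\Gamma=u^2M\bar\Gamma+O(\epsilon^2)$. Projecting on $\phi_1^\perp$, we obtain $\bar\Gamma=\epsilon\phi_1+O(\epsilon^2)$ in $L^2(\pi)$. Taylor's formula gives
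$$
\E_xF(V)=F(r+u)+u\bar\Gamma(x)F'(r+u)+O(\epsilon^2),\qquad \ip\zeta{F'(r+u)\zeta}=-\frac1{r^2-1}.
$$

By \eqref{eq:key}, $M\otimes F(r+u)$ is the direct sum of $uM$ and an operator of norm at most $u^3\mu_1=u/(1-\delta)$. Since $\mu_k>1$, its $k$th eigenvalue $u\mu_k$ is simple and uniformly isolated for small $\delta$, with eigenvector $\phi_k\otimes\zeta$. First-order perturbation theory for $\bM\bF$ yields
$$
\rho_k(r)=\frac{\mu_k}r\Big(1-\frac{\epsilon}{r^2-1}\int\phi_1\phi_k^2\,d\pi+O(\epsilon^2)\Big).
$$
For $k=1$ the left side equals $r$ by Theorem~\ref{thm:rank}. Hence $\epsilon\int\phi_1^3\,d\pi/(r^2-1)=\delta+O(\delta^2)$. Substituting this and $r=\sqrt{(1-\delta)\mu_1}$ proves the claim.
\end{proof}

\end{document}
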